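# Every Design in General Position Can Be Rescaled so that Basis Pursuit Recovers Most K-Sparse Supports from O(K² log² N) Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Correlations among the columns of a design matrix can make Basis Pursuit fail even when the number of measurements M is half the dimension N. We determine, up to logarithms, how much of this damage survives the best rescaling of the columns. Let H be any M × N matrix in which every M columns are linearly independent, and let the support of the signal be random with mean size K, where 1 ≤ K ≤ M/216. We prove that there are weights, depending only on H and K, for which noiseless weighted Basis Pursuit recovers every vector on that support with probability at least exp(−cK² log²(N/K)/M). Here c is an absolute constant, and no condition number enters. The result applies to Gaussian designs with arbitrary positive definite row and column covariances. Conversely, for K ≤ M ≤ N/4 there is a covariance for which, on most draws of H, no weights do better than exp(−K²/(300M)). The proof of existence is topological and does not give an efficient way to compute the weights.**

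***Index Terms*—Compressed sensing, correlated designs, weighted Basis Pursuit, null space property, Borsuk–Ulam theorem.**

## I. Introduction

Basis Pursuit estimates a sparse vector $\mathbf x_0\in\mathbb R^N$ from $M$ measurements $\mathbf y=\mathbf H\mathbf x_0$ by minimizing the $\ell_1$ norm among all solutions. If the entries of $\mathbf H$ are independent standard Gaussians, a very sparse signal with $K$ nonzero entries is recovered once $M$ exceeds about $2K\log(N/K)$ [1].

Ramezanali, Mitra and Sengupta [2] asked what happens when $E[H_{ia}H_{jb}]=C_{ij}D_{ab}/M$. For $\mathbf D$ with unit diagonal, their replica calculation predicts the threshold $2\psi_K(\mathbf D)K\log(N/M)$, where $\psi_K(\mathbf D)$ is the average of $\mathrm{tr}(\mathbf D_A^{-1})/K$ over supports $A$. Rigorous descriptions for a given $\mathbf D$ have since been obtained [3]–[5]. None of these provides a guarantee that is uniform in $\mathbf D$. No useful one exists: with unit variances and equal weights, recovery can fail for $M$ as large as $N/2$ (Section III).

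The user of the method is, however, free to choose the scale of each variable. It is therefore natural to ask how much harm correlations can do after the best choice of scales. The classical guarantees for random supports assume incoherent columns [6], [7]. Kelner, Koehler, Meka and Rohatgi showed that preconditioning helps for certain structured covariances, but can be defeated by signals adapted to the design [8]. They also showed that rescaling suffices in latent variable models [9].

The closest result we know is due to Chandrasekaran, Meka and Stavropoulos [10]. For an arbitrary design and a random support, they efficiently construct a non-diagonal change of basis. It yields constant prediction error from $O(K^4(\log\log\kappa)^2\log N)$ noisy samples, where $\kappa$ is a sparse condition number. They do not treat exact recovery.

We show that a diagonal rescaling is always enough for exact recovery. If every $M$ columns of $\mathbf H$ are independent and $M$ is a large multiple of $K^2\log^2(N/K)$, then one fixed set of weights makes Basis Pursuit recover all vectors on most supports of size $K$. For $K\le M\le N/4$, the factor $K^2$ cannot be improved. Unlike [10], we consider only noiseless measurements, and we prove that the weights exist without computing them efficiently.

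The theorem can be viewed as an $\ell_1$ counterpart of Forster's rescaling theorem [11]. The proof splits the product distribution of the support into many product distributions, each concentrated on a few columns, in the manner of Eldan's stochastic localization [12]. All the splittings are chosen at once by a Borsuk–Ulam theorem on a binary tree, a device used by Gromov for the waist inequality [13]. This choice forces all the pieces to be certified by the same weights.

*Outline of the Paper:* Section II states the two theorems and the proposition on which the first one rests. Section III treats clustered designs and proves the converse. Section IV derives the result for arbitrary designs from the proposition, which is proved in the Appendix.

## II. Problem Formulation

Let $\mathbf H$ be a real $M\times N$ matrix with columns $\mathbf h_a$, where $M\le N$. We say that $\mathbf H$ is in *general position* if every $M$ columns are linearly independent. This holds almost surely for the Gaussian model above whenever $\mathbf C$ and $\mathbf D$ are positive definite. Indeed, any $M$ columns of $\mathbf C^{-1/2}\mathbf H$ form a square matrix with independent nondegenerate Gaussian rows.

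Given weights $\lambda_a>0$, we consider

$$\min_{\mathbf x}\ \sum_a\lambda_a|x_a|\quad\text{subject to}\quad\mathbf H\mathbf x=\mathbf H\mathbf x_0 .\tag{1}$$

This is ordinary Basis Pursuit with the columns $\mathbf h_a/\lambda_a$. A vector with support $A$ and signs $\mathbf s$ is the unique minimizer if and only if

$$\sum_{a\in A}\lambda_as_av_a+\sum_{a\notin A}\lambda_a|v_a|>0\quad\text{for all }\mathbf v\in\ker\mathbf H\setminus\{0\},\tag{2}$$

because the left side is the directional derivative of the objective. In that case we call $(A,\mathbf s)$ *recoverable*. Removing an index from $A$ preserves (2).

We call $A$ itself recoverable if $(A,\mathbf s)$ is recoverable for every $\mathbf s$. Then (1) recovers every vector supported in $A$. We write $r(A)$ for the least number of indices whose removal makes $A$ recoverable.

In both theorems, $A$ contains each index independently with probability $\rho=K/N$. Logarithms are natural.

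**Theorem 1** (Weights for Arbitrary Designs)**.** *There is an absolute constant $c$ with the following property. If $\mathbf H$ is in general position and $1\le K\le M/216$, then there are positive weights, depending only on $\mathbf H$ and $K$, such that*

$$P(A\text{ is recoverable})\ge e^{-\mathcal E},\qquad E\,r(A)\le\mathcal E,\qquad \mathcal E=\frac{cK^2\log^2(N/K)}{M}.\tag{3}$$

**Theorem 2** (Limits of Rescaling)**.** *Let $1\le K\le M\le N/4$. There is a positive definite $\mathbf D$ with unit diagonal such that, for every positive definite $\mathbf C$, the following holds with probability at least $0.99$ over the Gaussian matrix $\mathbf H$. For all positive weights,*

$$P(A\text{ is recoverable})\le e^{-K^2/(300M)},\qquad E\,r(A)\ge\frac{K^2}{300M}.\tag{4}$$

*The first bound also holds for $(A,\mathbf s)$ with independent uniform signs.*

For integer $K$ we have $P(|A|\ge K)\ge1/2$. Theorem 1 therefore implies that all but a fraction $2\mathcal E$ of the supports of size exactly $K$ are recoverable.

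The theorems also cover the limit studied in [2], in which $\rho$ and $\alpha=M/N$ are fixed. Suppose $216\rho\le\alpha\le1/4$. With the best weights and the worst covariance, the fraction $E\,r(A)/K$ lies between $\rho/(300\alpha)$ and $c\rho\log^2(1/\rho)/\alpha$. Thus rescaling cannot give a phase of exact recovery for all $\mathbf D$ in this range. However, when $\alpha\gg\rho\log^2(1/\rho)$, a small fraction of the support is the only obstacle.

Theorem 1 follows from a statement about affine subspaces.

**Proposition 1** (One Offset for Many Sets)**.** *Let $L\subset\mathbb R^n$ be a subspace of dimension $d+1$ in which every nonzero vector has fewer than $z$ zero coordinates, where $z\le n$. For $\mathbf w\in\mathbb R^n$, let $\mathcal F(\mathbf w)$ be the family of sets $S\subset\{1,\dots,n\}$ for which some $\boldsymbol\sigma\in\mathbf w+L$*

- *is nonnegative,*
- *vanishes on $S$, and*
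- *has fewer than $z$ zero coordinates.*

*Let $S$ contain each index independently with probability $q$, where $1\le nq\le d/12$. Then there is $\mathbf w$ such that*

$$P\big(S\in\mathcal F(\mathbf w)\big)\ge\exp\Big(-\frac{441\,(nq\log(1/q))^2}{d}\Big).\tag{5}$$

The family $\mathcal F(\mathbf w)$ is closed under taking subsets. Table I lists the main symbols.

TABLE I: Notation.

| Symbol | Description |
|---|---|
| $\rho,\ \alpha$ | $K/N$ and $M/N$ |
| $\lambda_a$ | Weight of column $a$ |
| $r(A)$ | Number of removals needed to make $A$ recoverable |
| $L,\ \mathbf w$ | Subspace and offset in Proposition 1 |
| $\boldsymbol\sigma$ | Slack vector of a dual certificate |
| $\boldsymbol\pi$ | Intensities of a product distribution on sets |
| $\circ$ | Coordinatewise product |

## III. Basis Pursuit with a Clustered Design Matrix

We first prove Theorem 2. Multiplying $\mathbf H$ on the left by an invertible matrix does not change (1), so we may take $\mathbf C=\mathbf I$ and ignore the factor $M^{-1/2}$.

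Divide the indices into $4M$ groups, each of size at least $\lfloor N/(4M)\rfloor\ge N/(8M)$. Pair the groups to form $2M$ clusters. For $a$ in cluster $\ell$, set

$$\mathbf h_a=\sqrt{1-\epsilon^2}\,\mathbf g_\ell+\epsilon\,\mathbf g'_a,$$

where all $\mathbf g_\ell$ and $\mathbf g'_a$ are independent standard Gaussian vectors. The resulting $\mathbf D$ is positive definite and has unit diagonal.

As $\epsilon\to0$, any $M$ columns from distinct clusters converge almost surely to a basis, and $\mathbf h_a-\mathbf h_b\to0$ for $a,b$ in the same cluster. Hence we can fix $\epsilon>0$ so that the following has probability at least $0.99$. Every such difference is a combination of every such set of $M$ columns, with coefficients of $\ell_1$ norm less than one.

Assume this event and fix any weights. Rank the clusters by their smallest weight, and select the lightest column from each of the first $M$ clusters. Let $a\ne b$ belong to one of the other $M$ clusters. Then $\mathbf h_a-\mathbf h_b$ can be written with the selected columns at a cost below $\lambda_a$. So no signed support containing $a$ and $b$ with opposite signs is recoverable.

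Give $A$ independent uniform signs. A given group contains an element of $A$ with a prescribed sign with probability at least

$$1-e^{-K/(16M)}\ge\frac{K}{17M}.$$

Each of the $M$ remaining clusters therefore contains an opposite pair with probability at least $K^2/(300M^2)$, independently of the others. Each such cluster prevents recovery and forces at least one removal. This proves Theorem 2. ∎

Equal weights can do much worse. Put $\lceil N/2\rceil$ variables in one cluster, let the others be independent, and suppose $M\le N/2$. For small $\epsilon$, with probability at least $0.99$, every difference within the cluster is represented more cheaply by the independent columns. Recovery with equal weights and random signs then has probability at most $2e^{-K/4}$, even for $M=\lfloor N/2\rfloor$.

## IV. Basis Pursuit with an Arbitrary Design Matrix

We now deduce Theorem 1 from Proposition 1.

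*Choice of the subspace.* Let $m=\lfloor M/2\rfloor$. For a generic $m\times M$ matrix $\mathbf R$, every $m$ columns of $\mathbf R\mathbf H$ are independent, since each of the relevant minors is a nonzero polynomial in $\mathbf R$. Set

$$L=\{(-\mathbf u,\mathbf u):\ \mathbf u\text{ in the row space of }\mathbf R\mathbf H\}\subset\mathbb R^{2N}.$$

Label the first $N$ coordinates $(a,+)$ and the last $N$ coordinates $(a,-)$. A nonzero vector of $L$ has at most $2m-2$ zeros. We apply Proposition 1 with

$$n=2N,\qquad d=m-1\ge M/3,\qquad z=2m-1,\qquad q=3\rho .$$

The hypothesis on $q$ holds because $nq=6K$ and $M\ge216K$. We obtain $\mathbf w=(\mathbf w^+,\mathbf w^-)$ and $\mathcal F=\mathcal F(\mathbf w)$ with

$$P(S\in\mathcal F)\ge e^{-\mathcal E_0},\qquad \mathcal E_0=c_0K^2\log^2(N/K)/M,$$

where $c_0$ is absolute. Define $\boldsymbol\lambda=(\mathbf w^++\mathbf w^-)/2$. Since $\mathbf w+L$ contains a nonnegative vector, $\boldsymbol\lambda\ge0$.

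*Certificates.* Identify $(A,\mathbf s)$ with the set $\{(a,s_a):a\in A\}$. Suppose that $(A,\mathbf s)$ and $(A,-\mathbf s)$ both belong to $\mathcal F$, with respective witnesses

$$\boldsymbol\sigma^\pm=\mathbf w^\pm\mp\mathbf u_1,\qquad \tilde{\boldsymbol\sigma}^\pm=\mathbf w^\pm\mp\mathbf u_2 .$$

The vector $\mathbf u=(\mathbf u_1-\mathbf u_2)/2$ lies in the row space of $\mathbf H$ and satisfies

$$\boldsymbol\lambda\mp\mathbf u=\tfrac12(\boldsymbol\sigma^\pm+\tilde{\boldsymbol\sigma}^\mp).$$

Hence $|u_a|\le\lambda_a$ for all $a$, and $u_a=s_a\lambda_a$ on $A$. The equality $|u_a|=\lambda_a$ requires $\sigma_a^+=0$ or $\sigma_a^-=0$, so it holds for fewer than $M$ indices.

For $\mathbf v\in\ker\mathbf H$ we have $\mathbf u\cdot\mathbf v=0$, so the left side of (2) equals

$$\sum_{a\notin A}(\lambda_a|v_a|-u_av_a)\ge0 .$$

This vanishes only if $\mathbf v$ is supported on the indices where $|u_a|=\lambda_a$. General position then forces $\mathbf v=0$. Thus (2) holds.

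There are finitely many signed supports, and (2) is a strict inequality on the unit sphere of $\ker\mathbf H$. We may therefore add a small constant to all the weights, making them positive, without losing (2) for any of these supports.

*Random signs.* Let $S^*$ be obtained from $S$ by reversing all sign labels. The events $S\in\mathcal F$ and $S^*\in\mathcal F$ are decreasing and have the same probability. By Harris's inequality [14], both occur with probability at least $e^{-2\mathcal E_0}$.

The set $S$ contains at least one copy of a given index $a$ with probability $2q-q^2\ge4\rho$. By choosing one of the copies present uniformly and then thinning, we can find inside $S$ a signed set $(A',\mathbf s)$, where $A'$ has density $4\rho$ and the signs are independent and uniform. Consequently

$$P\big((A',\mathbf s)\text{ is recoverable}\big)\ge e^{-2\mathcal E_0}.\tag{6}$$

*All signs.* We use Pajor's form of the Sauer–Shelah lemma [15]. For any $\mathcal G\subset\{\pm1\}^{A'}$, there are at least $|\mathcal G|$ subsets of $A'$ on which the members of $\mathcal G$ realize every sign pattern.

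Take $\mathcal G$ to be the set of recoverable sign patterns on $A'$. Each subset supplied by the lemma is then recoverable. Let $A''$ be a uniformly random subset of $A'$, so that $A''$ has density $2\rho$. By (6),

$$P(A''\text{ is recoverable})\ge E\big[|\mathcal G|\,2^{-|A'|}\big]\ge e^{-2\mathcal E_0}.\tag{7}$$

The same bound holds at the lower density $\rho$.

*Removals.* Let $B$ have the law of $A''$ conditioned on being recoverable. By (7), its relative entropy with respect to the law of $A''$ is at most $2\mathcal E_0$.

Reveal the indices of $B$ in order, and let $b_a$ be the conditional probability that $a\in B$. Generate $A$ and $B$ from the same independent uniform variables, using the thresholds $\rho$ and $b_a$. Then

$$E|A\setminus B|\le\rho\sum_aP(b_a<\rho).$$

When $b_a<\rho$, the relative entropy of Bernoulli$(b_a)$ with respect to Bernoulli$(2\rho)$ is at least $(1-\log2)\rho$. The chain rule gives

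$$E|A\setminus B|\le\frac{2\mathcal E_0}{1-\log2}\le8\mathcal E_0 .$$

Since $A\cap B$ is recoverable, Theorem 1 follows with $c=8c_0$. ∎

## V. Conclusion

For noiseless measurements in general position and random supports, suitable column weights limit the harm that correlations can do to Basis Pursuit. In the range $1\le K\le M/216$ and $M\le N/4$, the worst design has an optimal recovery probability whose negative logarithm is $K^2/M$, up to constants and a factor $\log^2(N/K)$. Tight clusters of variables, the situation singled out in [2], are therefore essentially the worst case once the scales are chosen well.

Three questions remain open. We do not know whether the weights can be found in polynomial time, whether they can be chosen with a quantitative guarantee under noise, or what the correct logarithmic factor is.

## Appendix

We prove Proposition 1. Put

$$p=3q,\qquad k=np,\qquad \Lambda=k\log(e/p).$$

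The hypotheses give $3\le k\le d/4$, $p<1/4$, and $3\le\Lambda\le3nq\log(1/q)$.

### A. A Borsuk–Ulam theorem on a tree

Consider a complete binary tree of finite depth. A *labeling* assigns a vector to each node other than the root, with siblings receiving opposite vectors. Let $\mathcal X$ be the set of labelings by unit vectors of $\mathbb R^n$, and let $\mathcal Y$ be the space of labelings by vectors of $\mathbb R^{n-1}$. The automorphism group $\mathcal W$ of the tree acts on both. The following lemma is of the type used in [13]; we include the proof.

**Lemma 1.** *Every continuous $\mathcal W$-equivariant map $\mathcal X\to\mathcal Y$ has a zero.*

*Proof.* If the tree has $I$ internal nodes, then $\mathcal X\cong(S^{n-1})^I$, $\dim\mathcal Y=(n-1)I$, and $|\mathcal W|=2^I$. A nontrivial automorphism exchanges some pair of siblings, so the action on $\mathcal X$ is free. Equivariant maps are therefore sections of a vector bundle over the closed manifold $\mathcal X/\mathcal W$, and the rank of the bundle equals the dimension of the manifold.

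The map that deletes the last coordinate of every label vanishes exactly at the $2^I$ labelings by $\pm\mathbf e_n$. These zeros are transversal and form a single orbit. The mod 2 Euler number of the bundle is thus one, and every continuous section has a zero. ∎

### B. A function with small fluctuations

Let $\mathcal F$ be a nonempty family that is closed under taking subsets. Define

$$G(S)=-\log\frac{|\{U\subset S:U\in\mathcal F\}|}{2^{|S|}} .$$

For $\boldsymbol\pi\in(0,\infty)^n$, let $X_j$ be independent Poisson variables with means $\pi_j$, and let $S=\{j:X_j\ge1\}$. The function $f(\boldsymbol\pi)=E\,G(S)$ is smooth and nonnegative.

**Lemma 2.** *For every $\boldsymbol\pi$,*

$$\sum_j\pi_j(\partial_jf)^2+\frac12\sum_{i,j}\pi_i\pi_j(\partial_i\partial_jf)^2\le2f .$$

*Proof.* Consider the following functions:

- $(X_j-\pi_j)/\sqrt{\pi_j}$ for each $j$;
- the products of two of these, for $i<j$;
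- $((X_j-\pi_j)^2-X_j)/(\sqrt2\,\pi_j)$ for each $j$.

They are centered and orthonormal. Differentiating the Poisson probabilities shows that their inner products with $G$ are $\sqrt{\pi_j}\,\partial_jf$, $\sqrt{\pi_i\pi_j}\,\partial_i\partial_jf$, and $\pi_j\partial_j^2f/\sqrt2$. By Bessel's inequality, the left side is at most $\operatorname{Var}G$.

To bound the variance, fix $S$ and choose $U$ uniformly among the members of $\mathcal F$ contained in $S$. For $j\in S$ put $t_j=P(j\in U)$. Closure under subsets gives $t_j\le1/2$, and

$$0\le G(S)-G(S\setminus\{j\})=\log\big(2(1-t_j)\big)\le1-2t_j .$$

Subadditivity of entropy and Pinsker's inequality give $G(S)\ge\frac12\sum_{j\in S}(1-2t_j)^2$. The Efron–Stein inequality [14] now yields

$$\operatorname{Var}G\le E\sum_{j\in S}\big(G(S)-G(S\setminus\{j\})\big)^2\le2f .\qquad∎$$

### C. Construction of the offset

*Parameters.* Set $\delta=1/(6nd)$, so that $\delta<p$. Define

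$$\mathcal H(\boldsymbol\pi)=\sum_j\big(\pi_j\log(\pi_j/p)-\pi_j^2\big),\qquad \Psi(\boldsymbol\pi)=\sqrt{f(\boldsymbol\pi)+1/d}.$$

The function $\Psi$ depends on $\mathcal F$, but there are only finitely many families. On the compact convex set

$$\Omega=\Big\{\boldsymbol\pi:\ \pi_j\ge\delta/2,\ \sum_j\pi_j=k\Big\},$$

all these functions have uniformly bounded third derivatives.

Choose $0<\eta\le\sqrt\delta/(2d)$ small enough for the following to hold. For any step within $\Omega$ of the form $\theta\sqrt{\boldsymbol\pi}\circ\boldsymbol\zeta$, with $0\le\theta\le\eta$ and $\|\boldsymbol\zeta\|_2\le d$, the second-order Taylor expansion of $\mathcal H$, and of every $\Psi$, has error at most $\theta^2/30$. Then fix an integer $T\ge12k\Lambda/\eta^2$.

By the hypothesis on $L$ and compactness, there is $\kappa$ such that

$$\|\mathbf u\|_2\le\kappa\max_{j\in J}|u_j|\qquad\text{for all }\mathbf u\in L\text{ and }|J|\ge z.\tag{8}$$

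Put $\Gamma=40(\kappa+\sqrt n)$.

*Intensities.* Take a tree of depth $dT$. For $0\le t<T$, the nodes at depths $td+1,\dots,(t+1)d$ form *round* $t$. Given a labeling $(\boldsymbol\xi_\nu)\in\mathcal X$, define intensities along each path, starting from $\boldsymbol\pi(0)=(p,\dots,p)$.

For a node $\nu$ in round $t$, set coordinatewise

$$\boldsymbol\gamma_\nu=\min\{1,(\boldsymbol\pi(t)-\delta)_+/\delta\},\qquad \boldsymbol\zeta_\nu=\boldsymbol\gamma_\nu\circ\boldsymbol\xi_\nu .$$

Let $\pi_{[z]}(t)$ denote the $z$-th largest coordinate of $\boldsymbol\pi(t)$, and put

$$\theta_t=\eta\min\{1,(\pi_{[z]}(t)-2\delta)_+/\delta\},\qquad
\boldsymbol\pi(t+1)=\boldsymbol\pi(t)+\theta_t\sqrt{\boldsymbol\pi(t)}\circ\sum_\nu\boldsymbol\zeta_\nu .\tag{9}$$

The sum runs over the $d$ nodes of the path in round $t$. A coordinate that is at most $\delta$ does not move. Any other coordinate changes by at most half its value. Hence all coordinates remain at least $\delta/2$.

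*Slacks.* To the leaf with path $\nu_1,\dots,\nu_{dT}$ we attach the vector

$$\boldsymbol\sigma=\sum_{s=1}^{dT}\Gamma^{dT+1-s}(\mathbf 1-\boldsymbol\gamma_{\nu_s})\circ(\mathbf 1+\boldsymbol\xi_{\nu_s})+\Big(3\delta-\min_{t\le T}\boldsymbol\pi(t)\Big)_+ .\tag{10}$$

It is nonnegative, and its zero set is exactly

$$Z=\Big\{j:\min_{t\le T}\pi_j(t)\ge3\delta\Big\}.$$

Write $\bar{\boldsymbol\sigma}_\nu$ for the average of $\boldsymbol\sigma$ over the leaves at or below $\nu$.

*Equations.* At each node $\nu$, with sibling $\nu'$ and in round $t$, we impose three conditions:

(a) $\bar{\boldsymbol\sigma}_\nu-\bar{\boldsymbol\sigma}_{\nu'}\in L$;

(b) $\boldsymbol\zeta_\nu\cdot\sqrt{\boldsymbol\pi(t)}=0$;

(c) $\boldsymbol\zeta_\nu\cdot\boldsymbol\zeta_\mu=0$ for every proper ancestor $\mu$ of $\nu$ in the same round.

Write (a) in a fixed basis of $L^\perp$, and pad (c) with zeros to length $d-1$. This gives

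$$(n-d-1)+1+(d-1)=n-1$$

scalar equations at each node. Their left sides are continuous in the labeling and take opposite values at siblings. They are defined without ordering the children of any node, so they form an equivariant map $\mathcal X\to\mathcal Y$.

By Lemma 1 there is a labeling that satisfies all the equations, and we fix one. By (a), the class of $\bar{\boldsymbol\sigma}_\nu$ modulo $L$ is the same at a parent and at both its children. Therefore all leaves have their slack in a single affine space $\mathbf w+L$. We take this $\mathbf w$ and put $\mathcal F=\mathcal F(\mathbf w)$.

*The steps do not degenerate.* We claim that

$$\|\boldsymbol\zeta_\nu\|_2^2\ge0.9\quad\text{whenever }\nu\text{ is in a round with }\theta_t>0.\tag{11}$$

Let $\nu$ have depth $s$, and put $\ell=dT+1-s$. The terms of (10) before depth $s$ agree for $\nu$ and $\nu'$. Thus

$$\mathbf u:=\bar{\boldsymbol\sigma}_\nu-\bar{\boldsymbol\sigma}_{\nu'}=2\Gamma^\ell(\mathbf 1-\boldsymbol\gamma_\nu)\circ\boldsymbol\xi_\nu+\mathbf e,$$

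where

$$\|\mathbf e\|_\infty\le2\sum_{i=1}^{\ell-1}\Gamma^i+3\delta\le4\Gamma^{\ell-1}.$$

Since $\theta_t>0$, at least $z$ coordinates of $\boldsymbol\gamma_\nu$ equal one. On these coordinates $\mathbf u=\mathbf e$. By (a) and (8), $\|\mathbf u\|_2\le\kappa\|\mathbf e\|_\infty$. It follows that

$$\|(\mathbf 1-\boldsymbol\gamma_\nu)\circ\boldsymbol\xi_\nu\|_2\le\frac{2(\kappa+\sqrt n)}{\Gamma}=0.05 .$$

As $\boldsymbol\xi_\nu$ is a unit vector, this proves (11).

### D. The probability estimate

Follow a uniformly random path from the root. Siblings carry opposite labels, so $\boldsymbol\pi(t)$ is a martingale. By (b) it stays in $\Omega$.

Condition on the path up to the start of round $t$. The sum $\boldsymbol\zeta=\sum_\nu\boldsymbol\zeta_\nu$ in (9) has mean zero and covariance

$$\boldsymbol\Xi=E\sum_\nu\boldsymbol\zeta_\nu\boldsymbol\zeta_\nu^\top .$$

By (c), the summands of $\boldsymbol\zeta$ are orthogonal, and each has norm at most one. Together with (11), this gives

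$$0\preceq\boldsymbol\Xi\preceq\mathbf I,\qquad\|\boldsymbol\Xi\|_F\le\sqrt d,\qquad\operatorname{tr}\boldsymbol\Xi\ge0.9d\ \text{ if }\theta_t>0 .\tag{12}$$

Put $\boldsymbol\Pi=\operatorname{diag}\boldsymbol\pi(t)$. For $\varphi=\mathcal H$ or $\varphi=\Psi$, the conditional mean increment of $\varphi(\boldsymbol\pi(t))$ is within $\theta_t^2/30$ of

$$\frac{\theta_t^2}{2}\operatorname{tr}\big(\boldsymbol\Xi\,\boldsymbol\Pi^{1/2}\nabla^2\varphi\,\boldsymbol\Pi^{1/2}\big).\tag{13}$$

*Total duration.* For $\varphi=\mathcal H$ and $\theta_t>0$, the trace in (13) is

$$\operatorname{tr}\boldsymbol\Xi-2\sum_j\pi_j\Xi_{jj}\ge0.9d-2k\ge0.4d .$$

The mean increment is therefore at least $d\theta_t^2/6$. On the other hand, $\mathcal H\le k\log(1/p)$ on $\Omega$, and $\mathcal H(\boldsymbol\pi(0))=-kp\ge-k$. Hence

$$E\sum_{t<T}\theta_t^2\le\frac{6\Lambda}{d}.\tag{14}$$

*The leaves.* Call a leaf *terminal* if $\theta_t<\eta$ for some $t<T$. At such a time, fewer than $z$ coordinates are at least $3\delta$. A terminal leaf therefore has $|Z|<z$, and its slack shows that $Z\in\mathcal F$.

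By (14) and Markov's inequality, a leaf fails to be terminal with probability at most

$$\frac{6\Lambda}{dT\eta^2}\le\frac1{2dk}.$$

In particular $\mathcal F$ is nonempty, so $G$, $f$ and $\Psi$ are defined for this family.

At every leaf, $G(S)\le|S|$, so $f(\boldsymbol\pi(T))\le k$. At a terminal leaf, $G(S)\le|S\setminus Z|$, so $f(\boldsymbol\pi(T))\le\sum_{j\notin Z}\pi_j(T)$. Optional stopping at the first time that $\pi_j<3\delta$ gives $E[\pi_j(T)\mathbf 1_{j\notin Z}]\le3\delta$. Thus

$$E f(\boldsymbol\pi(T))\le\frac1{2d}+3\delta n=\frac1d .\tag{15}$$

*From the leaves to the root.* We have

$$\nabla^2\Psi=\frac{\nabla^2f}{2\Psi}-\frac{\nabla f\,\nabla f^\top}{4\Psi^3}.$$

Lemma 2 gives

$$\|\boldsymbol\Pi^{1/2}\nabla^2f\,\boldsymbol\Pi^{1/2}\|_F\le2\Psi,\qquad\|\boldsymbol\Pi^{1/2}\nabla f\|_2^2\le2\Psi^2 .$$

By (12) and $\Psi\ge d^{-1/2}$, the trace in (13) for $\varphi=\Psi$ is at least

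$$-\sqrt d-\frac1{2\Psi}\ge-\frac32\sqrt d .$$

The mean increment of $\Psi$ is therefore at least $-\sqrt d\,\theta_t^2$. Summing over the rounds and using (14), (15) and Jensen's inequality, we obtain

$$\Psi(\boldsymbol\pi(0))\le\sqrt{\frac2d}+\frac{6\Lambda}{\sqrt d}\le\frac{7\Lambda}{\sqrt d}.$$

So $f(\boldsymbol\pi(0))\le49\Lambda^2/d$.

Finally, draw $S$ with intensities $\boldsymbol\pi(0)$. Then $E\,e^{-G(S)}$ is the probability that a uniformly random subset of $S$ belongs to $\mathcal F$. That subset contains each index independently with probability $(1-e^{-p})/2\ge q$. Since $\mathcal F$ is closed under taking subsets, a random set of density $q$ belongs to $\mathcal F$ with probability at least

$$E\,e^{-G(S)}\ge e^{-f(\boldsymbol\pi(0))}\ge e^{-49\Lambda^2/d}.$$

With $\Lambda\le3nq\log(1/q)$, this is (5). ∎

## References

[1] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, pp. 1–53, 2009.

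[2] M. Ramezanali, P. P. Mitra, and A. M. Sengupta, "Mean field analysis of sparse reconstruction with correlated variables," in *Proc. European Signal Processing Conference (EUSIPCO)*, 2016.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, pp. 224–294, 2014.

[4] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Ann. Statist.*, vol. 51, 2023.

[5] H. Huang, "LASSO risk and phase transition under dependence," arXiv:2103.16035.

[6] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, pp. 1–24, 2008.

[7] E. J. Candès and Y. Plan, "Near-ideal model selection by ℓ1 minimization," *Ann. Statist.*, vol. 37, pp. 2145–2177, 2009.

[8] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2021.

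[9] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *Proc. Conference on Learning Theory*, 2024.

[10] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[11] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, pp. 612–625, 2002.

[12] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[13] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, pp. 178–215, 2003.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

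[15] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
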